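# Nominal Matching and Unification of Letrec Expressions Modulo Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressions with a recursive let denote infinite λ-trees. We study nominal matching and unification when two expressions count as equal if they denote the same tree. Matching, with arbitrarily many occurrences of expression and environment variables, is shown to be decidable and PSPACE-complete. For each fixed pattern without environment variables it takes polynomial time. Unification without environment variables takes polynomial time if freshness constraints keep the variables from capturing letrec-bound atoms. It is undecidable once a single such atom may be captured.

**Keywords:** Nominal unification, matching, recursive let, infinite trees, environment variables

## 1 Introduction

Nominal unification [3] solves equations between expressions with binders up to α-equivalence, and does so in polynomial time [4, 5]. Schmidt-Schauß, Kutsia, Levy and Villaret [1] extended it to the recursive let of lazy functional languages, with the aim of mechanizing program transformations. They proved that unification and matching are NP-complete, the latter also when variables may stand for parts of environments. An extended version is [2].

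Their equality allows bindings to be renamed and reordered. It does not identify different descriptions of one infinite tree. For instance, the pattern $\mathtt{letrec}\ a.\mathit{cons}(X,a)\ \mathtt{in}\ a$ describes constant streams, but it does not match

$$\mathit{cons}(0,\ \mathtt{letrec}\ b.\mathit{cons}(0,\mathit{cons}(0,b))\ \mathtt{in}\ b).$$

A transformation rule may thus cease to apply after a binding has been inlined, moved or unrolled. Equality of infinite unfoldings is insensitive to these changes. It implies contextual equivalence in deterministic call-by-need core calculi [7]. On ground expressions it can be tested in polynomial time [8], whereas α-equivalence is graph-isomorphism complete [6]. We determine what happens when the expressions contain unknowns.

The closest earlier work is the following. Grabmayer and Rochel [9] characterized the trees that letrec expressions denote. Chen and Pfenning [10] unify higher-order rational patterns. Their unknowns are applied to bound variables only, and their solutions need not be expressible by a letrec. Capturing a letrec-bound atom amounts to passing an arbitrary argument, as in second-order problems. On finite terms, such matching is decidable and such unification is not [11, 14, 15]; see [12] for the nominal setting. Camino et al. [13] decide matching problems for regular languages of infinite trees, without binders and with a fixed set of holes. To our knowledge, neither matching nor unification of letrec expressions modulo unfolding has been classified.

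Our main algorithm, UnfoldMatch, faces three difficulties. Solutions may have exponential size. An environment variable may bind any number of new atoms. Finally, a solution must be a letrec expression, which is more than being a regular tree. As in higher-order matching [16], we first guess the values of the subexpressions of the pattern. We then solve all occurrences of a variable together, coinductively. A new atom is useful only if it separates these occurrences or moves them to outer scopes, and this can happen only polynomially often along a branch.

*Results.* Modulo unfolding:

- Matching with expression and environment variables is PSPACE-complete (Theorems 5.3 and 6.1).
- Matching a fixed pattern without environment variables takes polynomial time (Theorem 5.4). Under α-equivalence, the fixed pattern $(X,X)$ is already graph-isomorphism hard by [6].
- Unification without environment variables takes polynomial time if capture of letrec-bound atoms is forbidden (Theorem 3.3). The same holds for problems with distinct binders and no freshness constraints in which each variable is used in one scope (Corollary 3.4).
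- Unification is undecidable, even with one atom, no λ and no environment variables (Theorem 6.2).

## 2 The Ground Language and Its Trees

As in [1], ground expressions over an infinite set of atoms are

$$e ::= a \mid \lambda a.e \mid f(e_1,\dots,e_k) \mid \mathtt{letrec}\ a_1.e_1;\dots;a_k.e_k\ \mathtt{in}\ e .$$

The binders of one letrec are distinct, and their scope consists of all its right-hand sides and its body. Empty environments are allowed. Tuples are function applications, and $FA(e)$ is the set of free atoms of $e$.

A *tree* is a finite or infinite ordered tree. Each node carries a function symbol, a unary λ, an atom, or a pointer to a λ above it. The last two kinds are leaves. There is an extra constant $\bullet$ for unproductive recursion. The set $FA(T)$ of atoms in a tree $T$ must be finite.

The tree $\lambda a.T$ has a new root, to which the former $a$-leaves point. The tree $T\eta$ results from replacing each leaf $a$ by the tree $\eta(a)$. Permutations $\pi$ of atoms act in the same way. Two facts are immediate:

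- $\pi\cdot T=T$ iff $\pi$ fixes every atom of $T$.
- For $a\neq b$, we have $\lambda a.T=\lambda b.T'$ iff $a\notin FA(T')$ and $T=(a\ b)\cdot T'$.

**Definition 2.1.** Let $e$ be ground. Choose distinct new atoms $x_q$ for its λ-positions $q$. Every position $p$ has *successors* and an equation for its value:

| Expression at $p$ | Successors | $\mathrm{val}(p)$ |
|---|---|---|
| $f(\dots)$ | the arguments $p_1,\dots,p_k$ | $f(\mathrm{val}(p_1),\dots,\mathrm{val}(p_k))$ |
| abstraction | the body $p'$ | $\lambda x_p.\mathrm{val}(p')$ |
| free atom $a$ | none | $a$ |
| atom bound by the λ at $q$ | none | $x_q$ |
| letrec | the body $p'$ | $\mathrm{val}(p')$ |
| letrec-bound atom | the right-hand side $p'$ of its binding | $\mathrm{val}(p')$ |

Steps of the last two kinds are *silent*. If the silent path from $p$ is infinite, we require $\mathrm{val}(p)=\bullet$. The *unfolding* $[\![e]\!]$ is the value of the root.

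These equations have exactly one solution, because the first $d$ levels of all values determine their first $d+1$ levels. As an expression, $\bullet$ abbreviates $\mathtt{letrec}\ a.a\ \mathtt{in}\ a$.

For a position $p$, define $\eta_p(a)$ from the innermost binder of $a$ above $p$. It is $x_q$ for a λ at $q$, it is $\mathrm{val}(q)$ for a binding with right-hand side $q$, and it is $a$ if there is no binder.

**Lemma 2.2.**

(a) A path of successors enters the body of a λ at $q$ only through $q$. Hence $x_q$ occurs in $\mathrm{val}(p)$ only if $q$ is a proper ancestor of $p$.

(b) $\mathrm{val}(p)=[\![e|_p]\!]\eta_p$.

*Proof.* (a) A binding inside the body can be referred to only from inside the body. An occurrence of $x_q$ in $\mathrm{val}(p)$ comes from a path that starts at $p$, avoids $q$, and ends in that body.

(b) Take the equations of the positions in $e|_p$, with the fixed value $\eta_p(a)$ at each free occurrence of $a$. They have a unique solution, and $\mathrm{val}$ is one. The values computed in $e|_p$ alone, followed by $\eta_p$, also form a solution. Indeed, by (a), $\eta_p$ introduces no $x_q$ with $q$ in $e|_p$, so it commutes with these abstractions. ∎

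A *branch* of $T$ is a sequence $T=T_0,T_1,\dots$ in which either $T_{i+1}$ is an argument of $T_i=f(\dots)$, or $T_i=\lambda\ell.T_{i+1}$. The *opening atoms* $\ell$ must be distinct and not in $T$. The $T_i$ are *opened subtrees*. Consider two conditions:

- **(R1)** Up to permutations of atoms, $T$ has finitely many opened subtrees.
- **(R2)** For every infinite branch there is a finite set $K$ with $FA(T_i)\subseteq K$ for infinitely many $i$.

The next lemma is a variant of the characterization in [9]. We prove the form that we need.

**Lemma 2.3.** The following are equivalent, and define when $T$ is *expressible*.

1. $T$ is the value of a position in a ground expression.
2. $T$ satisfies (R1) and (R2).
3. $T=[\![e]\!]$ for a ground $e$ with $FA(e)=FA(T)$. The bound atoms of $e$ can be chosen outside any given finite set.

*Proof.* (1)⇒(2). A branch follows a path of successors, with non-silent positions $p_0,p_1,\dots$. Apart from a final $\bullet$, the tree $T_i$ is $\mathrm{val}(p_i)$ with each $x_q$ renamed to the opening atom of the latest earlier visit of $q$, if there was one. This gives (R1).

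On an infinite branch, take a position of least depth among those occurring infinitely often as $p_i$. The λs above it are visited finitely often. By Lemma 2.2(a), all but finitely many of its visits show the same tree. This gives (R2).

(2)⇒(3). Fix a different new opening atom for every λ-node of $T$. By (R1) and (R2), every infinite branch repeats a tree. Cut each branch at its first repetition. By König's lemma the result is finite.

Translate an inner node $u$ to $\mathtt{letrec}\ z_u.h\ \mathtt{in}\ z_u$, where $z_u$ is new and $h$ applies the symbol or binder at $u$ to the translated children. Translate a cut node that repeats its ancestor $u$ to $z_u$, and any other leaf to its constant or atom. The opened subtrees, with the opening atoms renamed to the $x_q$, solve the equations of this expression. Its unfolding is therefore $T$, and its free atoms are those of $T$.

(3)⇒(1) is trivial. ∎

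**Definition 2.4.** Extend the syntax by *expression variables* $X$, and by *environment variables* $E$ that may stand among the bindings of a letrec. A *unification problem* $(\Gamma,\nabla)$ consists of equations $s\doteq t$ and freshness constraints $a\#X$.

A *solution* $\sigma$ replaces the variables textually by ground expressions and ground environments, so atoms may be captured. The binders of each letrec must remain distinct. We require $[\![s\sigma]\!]=[\![t\sigma]\!]$ for each equation and $a\notin FA(X\sigma)$ for each constraint.

In a *matching problem* all right-hand sides are ground, and we write $s\unlhd t$.

## 3 A Unification Algorithm for Capture-Free Problems

A problem is *capture-free* if it has no environment variables, and $\nabla$ contains $a\#X$ whenever the innermost binder of $a$ at an occurrence of $X$ is a letrec binding. Capture by λ is unrestricted.

### 3.1 Rules of the Algorithm UnfoldUnify

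We first build a *flat system*, whose variables range over trees.

- Give each position $p$ in $\Gamma$ a variable $Y_p$.
- At non-variable positions, write the equations of Definition 2.1, including those for $\bullet$.
- At an occurrence $p$ of $X$, write $Y_p\doteq\pi_p\cdot X$. Here $\pi_p$ swaps $a$ with $x_q$ whenever the innermost binder of $a$ at $p$ is a λ at $q$.
- Equate the two roots of each equation. Keep $\nabla$, and add $x_q\#X$ for all $q$ and all variables $X$ of the problem.

**Lemma 3.1.** A capture-free problem is solvable iff its flat system has a solution in expressible trees.

*Proof.* We may assume that a solution $\sigma$ avoids the $x_q$. By Lemma 2.2(b), an occurrence $p$ of $X$ has value $\pi_p\cdot[\![X\sigma]\!]$. So the unfoldings and values solve the flat system.

Conversely, express the tree of each $X$ by Lemma 2.3(3). The resulting $\sigma$ satisfies $\nabla$. Given the trees of the $X$, the equations of the positions determine all $Y_p$. These are therefore the values under $\sigma$, and the roots agree. ∎

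Now apply the usual nominal rules [3] without an occurs check. A *definition* is an equation $Y\doteq h$, where $h$ has the form $a$, $f(\pi_1\cdot Z_1,\dots,\pi_k\cdot Z_k)$ or $\lambda a.\pi\cdot Z$. Permutations are stored as tables. They are moved to the right of equations, and $a\#\pi\cdot Z$ is read as $\pi^{-1}(a)\#Z$.

1. Remove $Y\doteq\pi\cdot Z$ with $Y\neq Z$, and replace $Y$ by $\pi\cdot Z$ everywhere.
2. Replace $Y\doteq\pi\cdot Y$ by the constraints $a\#Y$ for all $a$ moved by $\pi$.
3. Given two definitions of $Y$, fail if their top symbols differ. Otherwise delete the second and equate corresponding arguments. For $\lambda a.h$ and $\lambda b.h'$ with $a\neq b$, this means adding $h\doteq(a\ b)\cdot h'$ and $a\#h'$.

At the end, each remaining variable has at most one definition. Give the undefined ones the value $\bullet$. The definitions then have a unique solution $\mu$. The sets $FA(\mu(Y))$ are computed as a least fixpoint.

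The *chain graph* has the vertices $(Y,a)$ with $a\in FA(\mu(Y))$. It has the following edges, provided that both ends are vertices:

- a *keep edge* $(Y,a)\to(Z,\pi^{-1}(a))$ for each argument $\pi\cdot Z$ in the definition of $Y$;
- a *switch edge* $(Y,a)\to(Z,\pi^{-1}(b))$ if that definition is $\lambda b.\pi\cdot Z$.

The algorithm fails if $\mu$ violates a freshness constraint, or if some cycle contains a switch edge. Otherwise it accepts. The cycle test detects the infinite binding–capturing chains of [9].

**Example 3.2.** The equations $X\doteq\lambda a.f(b,Y)$ and $\lambda b.X\doteq\lambda a.Y$ have a unique solution in trees, with

$$X=\lambda a.f(b,\lambda b.f(a,\lambda a.f(b,\dots))).$$

Each bound atom is used just after the next binder. The tree satisfies (R1) but not (R2), and the cycle test rejects it.

### 3.2 Correctness and Complexity

**Theorem 3.3.** UnfoldUnify decides capture-free unification modulo unfolding in polynomial time.

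*Proof.* The rules preserve the solutions in trees, up to the eliminated variables. Rule 3 removes a definition and creates one equation per argument. Rules 1 and 2 each remove one equation that is not a definition. No atoms are added. Hence the whole computation is polynomial.

Let $\nu$ be any solution of the final system. Following the definitions shows that $\mu(Y)$ arises from $\nu(Y)$ by replacing subtrees with $\bullet$. Thus $\mu$ inherits the freshness constraints, and it inherits (R2) if $\nu$ is expressible. It always satisfies (R1), since its opened subtrees are permuted copies of the $\mu(Z)$. By Lemmas 2.3 and 3.1, it remains to show that some $\mu(Y)$ violates (R2) iff a cycle contains a switch edge.

Repeating such a cycle gives an infinite branch with a marked atom in each $T_i$. The mark moves infinitely often to the newest opening atom, and otherwise stays put. So (R2) fails.

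Conversely, let (R2) fail on $T_0,T_1,\dots$. Each atom occurs in an interval of this sequence. Call it *mortal* if that interval is finite. The sizes of the sets $FA(T_i)$ are bounded, so only finitely many atoms are not mortal. Hence every $T_i$, from some index $i_0$ on, contains a mortal atom.

Given $i_j$, let $\ell_j$ be a mortal atom of $T_{i_j}$ whose interval ends last, and let $i_{j+1}$ be the first index after that interval. By the choice of $\ell_j$, the atom $\ell_{j+1}$ is not in $T_{i_j}$. It is therefore opened at some $T_i$ with $i_j\le i<i_{j+1}$, and this $T_i$ contains $\ell_j$. Following $\ell_0,\ell_1,\dots$ gives a path with infinitely many switch edges. The graph is finite, so one of them lies on a cycle. ∎

The next case allows capture. It includes equations between linear left-hand sides of rules whose variables and binders have been renamed apart.

**Corollary 3.4.** Consider problems without environment variables or freshness constraints, in which no atom is bound twice, or both bound and free. If all occurrences of each variable lie in the scope of the same binders, solvability is decidable in polynomial time.

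*Proof.* We show that adding the constraints which make the problem capture-free preserves solvability. Take a solution, and let $\delta$ replace every binder atom of $\Gamma$ by $\bullet$. The trees $\mathrm{val}(p)\delta$ are expressible. They satisfy the equations of the non-variable positions and of the roots.

By Lemma 2.2(b), all occurrences $p$ of $X$ have the same value. Assign $\pi_p\cdot(\mathrm{val}(p)\delta)$ to $X$. This tree contains no letrec binder of $\Gamma$. It contains no $x_q$ either, by Lemma 2.2(a) and the absence of shadowing. Now apply Lemma 3.1. ∎

## 4 Matching with Environment Variables: UnfoldMatch

Using tuples, we may assume a single equation $s\unlhd t$ with constraints $\nabla$. Let $A$ be the set of atoms in the input.

**Example 4.1.** For distinct constants $c,d$, the problem

$$(\mathtt{letrec}\ E\ \mathtt{in}\ X,\ \ \mathtt{letrec}\ E'\ \mathtt{in}\ X)\unlhd(c,d)$$

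needs an atom outside $A$. A solution is $X\mapsto z$, $E\mapsto z.c$, $E'\mapsto z.d$.

In $\mathtt{letrec}\ a.X\ \mathtt{in}\ a\unlhd c$, both $a$ and $X$ must have value $c$. Yet $X\mapsto a$ is no solution, since it creates a silent cycle. Ranks will exclude such cycles.

**Step 1: Separation.** For each $E$, guess the atoms $a_1,\dots,a_k\in A$ that it binds. Replace $E$ everywhere by $a_1.X_{E,1};\dots;a_k.X_{E,k};E$ with new expression variables. Fail if a letrec now repeats a binder.

It remains to find a solution in which environment variables bind no atoms of $A$. The binder of an atom of $A$ can then be read off $s$, and so can the successors of a non-variable position. Let $n$ be the size of the new problem.

**Step 2: Labelling.** Let $B$ be the set of atoms $x_q$ for the λ-positions of $s$. Let $L$ be a set of $n^2+1$ further atoms, called *local*. Atoms outside $A\cup B\cup L$ are *auxiliary*.

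Let $\mathcal T$ consist of the values of the positions $u$ of $t$, with the atoms $x_w$ occurring in them renamed injectively into $B\cup L$. The free atoms of $t$ are not renamed. This finite set is closed under taking arguments, and under opening a λ with an atom of $B\cup L$ that is not in the tree.

A member of $\mathcal T$ is represented by $u$ and the renaming. Its top symbol, atoms and arguments are computable in polynomial time. Equality is also polynomial: add an equation $Y_u\doteq\pi\cdot Y_{u'}$ to the flat system of $t$ and run the algorithm of Section 3.

*Ranks* are elements of $\{0,\dots,n,\infty\}$. Write $j\prec k$ if $j<k$ or $k=\infty$. Guess a set $R$ of positions of $s$. For each $p\in R$, guess a rank $\mathrm{rk}(p)$ and a tree $v(p)\in\mathcal T$ without local atoms. Check the following:

- The root is in $R$ and has the tree $[\![t]\!]$.
- If $p\in R$ is not a variable, its successors are in $R$ and $v$ satisfies its equation from the table in Definition 2.1. If its step to $q$ is silent, then $\mathrm{rk}(q)\prec\mathrm{rk}(p)$.
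- If $\mathrm{rk}(p)=\infty$, then $v(p)=\bullet$.

**Step 3: Goals.** A *site* is a position of $s$ holding an expression variable or a letrec. The binders visible at a site are those above it and, for a letrec, its own.

A *demand* $(o,T,k)$ consists of a site, a tree in $\mathcal T$ and a rank. A *goal* $G$ is a nonempty set of demands with distinct sites. It asks for one expression that has value $T$ at $o$, for every demand. Its *weight* is the sum of $1+\mathrm{depth}(o)$ over its sites.

Goals are justified by five rules.

**(Atom)** There are no premises. There is an $a\in A$ such that, for every demand $(o,T,k)$, the site $o$ does not hold a variable $X$ with $a\#X\in\nabla$, and one of the following holds:

- $a$ is free at $o$, and $T=a$;
- $a$ is bound at $o$ by the λ at $q$, and $T=x_q$;
- $a$ is bound at $o$ to a right-hand side $q\in R$, with $T=v(q)$ and $\mathrm{rk}(q)\prec k$.

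**(Local)** There are no premises. All trees of $G$ are the same local atom.

**(Fun)** All trees have the form $f(T_1,\dots,T_m)$ with the same $f$, which may be $\bullet$. The $i$-th premise consists of the demands $(o,T_i,\infty)$.

**(Lam)** All trees have the form $\lambda\ell.T'$, where $\ell$ is the first local atom not in $G$. The premise consists of the demands $(o,T',\infty)$.

**(Env)** No tree of $G$ contains a local atom. Choose a set $S$ of environment variables such that each letrec environment of $s$ lists at most one occurrence of a member of $S$.

For each site $o$ of $G$, let $o^S$ be the nearest letrec at or above $o$ that lists a member of $S$. It must exist. Move each demand from $o$ to $o^S$. Demands that meet must have the same tree, and are merged with the least of their ranks.

For each $E\in S$, the premise $G_E$ consists of the moved demands whose site lists $E$. Every $G_E$ must be nonempty and have smaller weight than $G$.

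Rule (Env) stands for a new atom that is bound by exactly the variables in $S$. A goal is *derivable* if it has a finite or infinite derivation. The algorithm accepts if, for each expression variable $X$, the set

$$G_X=\{(o,v(o),\mathrm{rk}(o)) \mid o\in R \text{ is an occurrence of } X\}$$

is empty or derivable.

## 5 Soundness, Completeness, and Complexity of UnfoldMatch

**Theorem 5.1.** If the matching problem is solvable, UnfoldMatch has an accepting run.

*Proof.* Perform Step 1 according to a solution, and let $\sigma$ be the induced solution of the new problem. After renaming, all atoms of $\sigma$ outside $A$ are auxiliary. Values and silent paths now refer to $s\sigma$. For a site $o$, let $\eta_o$ be the substitution given by the binders visible at $o$.

Let $R$ consist of the positions $p$ of $s$ with $\mathrm{val}(p)\in\mathcal T$, and put $v(p)=\mathrm{val}(p)$. Let $\mathrm{rk}(p)$ be the number of positions of $s$ on the silent path from $p$, or $\infty$ if that path is infinite. The checks of Step 2 succeed, by the closure properties of $\mathcal T$.

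Say that a tree $U$ without atoms from $B$ *fits* $G$ if every demand $(o,T,k)$ satisfies:

1. $U\eta_o=T$.
2. If $o$ holds $X$ and $a\#X\in\nabla$, then $a\notin FA(U)$.
3. If $U$ is an atom that is letrec-bound at $o$, and $q$ is the first position of $s$ on the silent path starting at its right-hand side, then $\mathrm{rk}(q)\prec k$. If there is no such $q$, nothing is required.

In (3) we have $\mathrm{val}(q)=T$, so $q\in R$. By Lemma 2.2(b) and the choice of ranks, $[\![X\sigma]\!]$ fits $G_X$. It suffices to show that every goal with a fitting tree is the conclusion of a rule whose premises have fitting trees.

If $U$ starts with a function symbol or λ, use (Fun) or (Lam). The arguments, or the opened body, fit the premises. If $U$ is local or belongs to $A$, use (Local) or (Atom).

Suppose that $U$ is an auxiliary atom $z$. Trees in $\mathcal T$ contain no auxiliary atoms, so $z$ is bound at every site of $G$. Its binder must come from an environment variable. Let $S$ contain the variables that supply the innermost binder of $z$ at some site of $G$. Since binders in $s\sigma$ are distinct, $S$ meets the first condition of (Env), and $z$ at $o$ is bound by $o^S$.

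Let $z.e_E$ be the binding in $E\sigma$. If $o^S$ lists $E$, then Lemma 2.2(b) gives

$$T=\eta_o(z)=[\![e_E]\!]\eta_{o^S}.$$

Thus $T$ contains no local atom, and demands that meet have equal trees. Moreover $[\![e_E]\!]$ fits $G_E$. For (3), observe that if $[\![e_E]\!]$ is an atom, the silent path runs inside $e_E$ until it reaches a free occurrence of that atom.

If all $G_E$ have smaller weight than $G$, then (Env) applies. Otherwise no demand was moved, merged or separated from another. Hence $S=\{E\}$ and $G_E=G$. Replace $U$ by $[\![e_E]\!]$ and repeat the case distinction. If this continues forever, each demand asks for the value of a position with an infinite silent path. All trees of $G$ are then $\bullet$, and (Fun) applies. ∎

**Theorem 5.2.** If UnfoldMatch has an accepting run, the matching problem is solvable.

*Proof.* There are finitely many goals. For each derivable goal $G$, fix a rule application with derivable premises. If it is (Env), choose a distinct auxiliary atom $z_G$. Define trees $U_G$ according to the chosen rule:

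| (Atom) | (Local) | (Fun) | (Lam) | (Env) |
|---|---|---|---|---|
| $a$ | $\ell$ | $f(U_{G_1},\dots,U_{G_m})$ | $\lambda\ell.U_{G'}$ | $z_G$ |

These equations have a unique solution.

*The trees are expressible.* For a site $o$, define a substitution $\tau_o$ as follows. It maps $a\in A$ to $a$, $x_q$ or $v(q)$, according to the three kinds of binding in (Atom). It maps $z_G$ to $T$ if $G$ has a demand $(o,T,k)$. In all other cases it is the identity. Then

$$U_G\,\tau_o=T\qquad\text{for every demand }(o,T,k)\in G. \tag{$*$}$$

This is immediate for (Atom), (Local) and (Env). It follows for (Fun) and (Lam) by induction on the number of levels compared, since $\tau_o$ neither changes nor introduces local atoms.

Each $U_G$ satisfies (R1), because there are finitely many goals. Open an infinite branch of $U_G$ with new atoms. By $(*)$ it maps to a branch of $T$, and $\tau_o$ preserves all occurrences of the opening atoms. As $T$ satisfies (R2), so does $U_G$. Lemma 2.3 gives an expression $e_G$ for $U_G$ with the same free atoms.

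*The substitution.* Put $X\sigma=e_{G_X}$, or $X\sigma=\bullet$ if $G_X$ is empty. Let $E\sigma$ contain the binding $z_G.e_{G_E}$ for every $G$ whose chosen rule is (Env) with $E\in S$. The condition on $S$ keeps binders distinct. The condition in (Atom) ensures $\nabla$.

*The values are the intended ones.* Call the following positions of $s\sigma$ *ports*:

- each $p\in R$, with intended value $v(p)$;
- the right-hand side of $z_G$ in the letrec $o$, for each demand $(o,T,k)$ of a premise $G_E$, with intended value $T$.

The actual value of a port is given by an equation in the values of ports. For a non-variable position of $s$, this is its equation from Definition 2.1. Every other port holds some $e_G$ at a site $o$ of $G$, and its value is $U_G\eta_o$ by Lemma 2.2(b). Here every atom of $U_G$ that is letrec-bound at $o$ refers to a port, whose intended value is the one given by $\tau_o$. This follows from (Atom) and (Env), because (Fun) and (Lam) do not change sites. By Step 2 and $(*)$, the intended values satisfy the same equations.

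Call a port an *alias* if its equation just equates it with a port. Suppose that a chain of aliases is infinite. It follows an infinite silent path, so its actual value is $\bullet$.

While the chain stays outside $s$, the weights of its goals decrease. Hence it visits positions of $s$ infinitely often. For consecutive such positions $p,q$ we have $\mathrm{rk}(q)\prec\mathrm{rk}(p)$. This follows from Step 2, or from (Atom) and the fact that (Env) never raises a rank. All these ranks must therefore be $\infty$. So the intended value, which is constant along the chain, is also $\bullet$.

Now assume that actual and intended values agree on $d$ levels at all ports. They then agree on $d+1$ levels at ports that are not aliases. They do so at aliases as well, since a chain of aliases either ends at such a port or is infinite. By induction they agree everywhere. At the root this says $[\![s\sigma]\!]=[\![t]\!]$. ∎

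**Theorem 5.3.** Matching modulo unfolding, with expression variables, environment variables and constraints $a\#X$, is in PSPACE.

*Proof.* The guesses of Steps 1 and 2 have polynomial size, and so does each goal. It remains to decide derivability.

Call a goal *settled* if (Atom) or (Local) applies, or if (Env) applies with derivable premises. An unsettled goal can only be derived by (Fun) or (Lam), and at most one such application exists. Infinite derivations are allowed. Hence $G$ is not derivable iff a finite sequence of (Fun) and (Lam) steps leads from $G$, through unsettled goals only, to an unsettled goal to which neither rule applies.

This is reachability in a graph whose vertices have polynomial size. Savitch's method [19] decides it in polynomial space, given a test for being settled. That test enumerates the sets $S$ and recursively decides goals of smaller weight. Rules (Fun) and (Lam) preserve the weight, which is at most $n^2$. So at most $n^2$ searches are nested, each using polynomial space. ∎

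**Theorem 5.4.** Fix a pattern $s$ without environment variables, and fix $\nabla$. Then matching $s$ against $t$ modulo unfolding is decidable in time polynomial in $|t|$.

*Proof.* At most $|t|\cdot|B|!$ members of $\mathcal T$ have no local atoms, so all labellings can be tried. By $(*)$, all trees of a derivable goal contain the same local atoms. Other goals can be rejected at once. We count the remaining goals that are reachable from $G_X$.

The tree of a demand is obtained by following successors in $t$, from the position representing $v(o)$ to some position $u$. By Lemma 2.2(a), the λs above $u$ that were passed on the way form an innermost segment of all λs above $u$. Their latest visits took place from the outside inwards. The atoms of the other λs still have their names from $v(o)$.

Thus $u$ and the length of this segment determine the tree, once its local atoms are listed in order of opening. That list is the same for all demands of the goal. Up to renaming local atoms, there are therefore $O(|t|^{2r})$ goals, where $r\le|s|$ is the number of occurrences of $X$. Canonical names are obtained from the nesting order in the first demand. The search in the proof of Theorem 5.3 now takes polynomial time. ∎

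## 6 Hardness of Matching and Unification

The problems in this section use one binary symbol $g$ and two constants $c,d$. Their solutions may use any other symbols.

**Theorem 6.1.** Matching modulo unfolding is PSPACE-complete. It is PSPACE-hard already with one expression variable and without λ, environment variables or freshness constraints.

*Proof.* Membership is Theorem 5.3. Deciding whether deterministic finite automata $M_1,\dots,M_m$ over $\{0,1\}$ accept no common word is PSPACE-complete [17]. We may assume $m\ge3$.

For $j\le m$ and bit strings of length at most $m$, define finite terms as follows. Put $L_1(\varepsilon)=c$ and $L_j(\varepsilon)=d$ for $j>1$. Put

$$L_j(\beta_1\dots\beta_i)=g\big(h,\ L_j(\beta_1\dots\beta_{i-1})\big),$$

where $h=d$ if $i=j$ and $\beta_i=1$, and $h=c$ otherwise. For $|\beta|=m$, the term $L_j(\beta)$ depends only on $\beta_j$.

Define substitutions on atoms $a_i,b_i$, for $1\le i\le m$, by

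$$\theta_j(a_j)=d,\qquad \theta_j(a_i)=c\ \ (i\ne j),\qquad \theta_j(b_i)=L_j(1^{i-1}0).$$

*Claim.* For $\beta\in\{0,1\}^m$, there is a tree $U$ with $U\theta_j=L_j(\beta)$ for all $j$ iff $\beta\ne1^m$.

If the first zero of $\beta$ is at $i$, take $U_\beta=g(u_m,\dots g(u_{i+1},b_i)\dots)$. Here $u_l=a_l$ if $\beta_l=1$, and $u_l=c$ otherwise.

Conversely, we show by induction on $i$ that no $U$ yields the tuple $(L_j(1^i))_j$. For $i=0$ this tuple is $(c,d,\dots,d)$, which no constant or atom yields. For $i>0$, the only atom whose images have the right size is $b_i$, and it is wrong in component $i$. So $U=g(U',U'')$, and $U''$ contradicts the induction hypothesis. This proves the claim.

For a state $q$ of $M_j$, let $L_{j,q}$ be $L_j(1^m)$ if $q$ is accepting and $L_j(0^m)$ otherwise. Let $t_j$ be the letrec with the bindings

$$z_q\,.\,g\big(L_{j,q},\ g(z_{q\cdot0},z_{q\cdot1})\big),$$

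whose body is the atom of the initial state. Reading $\theta_j$ as an environment, take the equations

$$\mathtt{letrec}\ \theta_j\ \mathtt{in}\ X\ \unlhd\ t_j\qquad(1\le j\le m).$$

The values of the $z_q$ are infinite, whereas $\theta_j$ maps all atoms to finite trees. A solution must therefore unfold to some $g(U',g(U_0,U_1))$. Here $U'$ yields the terms $L_{j,q}$ of the initial states, and $U_0,U_1$ solve the same problem for the successor states. Iterating and using the claim, we see that no word is accepted by all the automata.

Conversely, suppose there is no such word. Form a letrec in the same way from the reachable part of the product automaton, using $U_\beta$ at states with acceptance vector $\beta$. It is a solution. ∎

For example, let $M_m$ accept nothing, and let each other $M_j$ test whether the $j$-th letter is 1. Every solution then unfolds to a λ-free tree with at least $2^{m-1}$ different subtrees, so it has at least that many positions. The input has size polynomial in $m$.

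**Theorem 6.2.** Unification modulo unfolding is undecidable. This holds for problems with a single atom, one binding per letrec, and no λ, environment variables or freshness constraints.

*Proof.* Solvability over $\mathbb N$ of systems of equations $x=1$, $x+y=z$ and $xy=z$ is undecidable [18]. Following Goldfarb [14], we certify a product by the list of its partial sums. Infinite trees add a spurious infinite numeral, which we exclude using (R1).

Write

$$\omega=\mathtt{letrec}\ a.g(a,a)\ \mathtt{in}\ a,\qquad S(t)=g(\omega,t),\qquad X\langle t\rangle=\mathtt{letrec}\ a.t\ \mathtt{in}\ X.$$

Variables will occur only in the form $X\langle t\rangle$, so $a$ is never free in an instance of $t$. Identifying expressions with their trees, we get $X\langle t\rangle=X[t/a]$ and $S(\omega)=\omega$. The numeral for $k$ is $\bar k=S^k(a)$.

*Numerals.* For each unknown take a variable $X$ and the equation

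$$X\langle S(c)\rangle\doteq S(X\langle c\rangle).$$

If $X\neq a$, then $X=g(X_0,X_1)$ with $X_0[S(c)/a]=\omega$. As $\omega$ contains no $c$, we get $X_0=\omega$. It follows that $X_1$ satisfies the same equation as $X$. So the solutions are exactly the numerals and $\omega$.

Translate $x=1$ to $X\langle c\rangle\doteq S(c)$, and $x+y=z$ to $X\langle Y\langle c\rangle\rangle\doteq Z\langle c\rangle$.

*Products.* Translate $xy=z$ to the system $\mathrm{Mult}(X,Y,Z)$, with new variables $U,V$:

$$U\langle\omega\rangle\doteq Y\langle d\rangle,\qquad V\langle d\rangle\doteq U\langle c\rangle,\qquad V\langle g(Z\langle c\rangle,d)\rangle\doteq g\big(c,\,U\langle X\langle c\rangle\rangle\big).$$

Let $X=\bar m$, $Y=\bar k$ and $Z=\bar p$. Write $[t_1,\dots,t_k\mid r]$ for $g(t_1,\dots g(t_k,r)\dots)$. If $p=km$, the expressible trees

$$U=[a,S^m(a),\dots,S^{(k-1)m}(a)\mid d],\qquad V=[c,S^m(c),\dots,S^{(k-1)m}(c)\mid a]$$

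solve the system. For $k=0$ they are $d$ and $a$.

Conversely, take any solution. Number the arguments of $g$ by 0 and 1. Let $H$ and $J$ be the sets of positions of $a$ in $U$ and in $V$. By the first equation, $U$ has no $c$, and its only $d$ is at $1^k$. By the second, $V$ has $c$ exactly at $H$, and $J\subseteq\{1^k\}$. Comparing the positions of $c$ in the third gives

$$H\ \cup\ J\,0\,1^p\ =\ \{0\}\ \cup\ 1\,H\,1^m .$$

Put $w_i=1^i01^{im}$. The word $w_0$ belongs to this set. If $w_i$ belongs to it and $i<k$, then $w_i\in H$, so $w_{i+1}$ belongs to it too. Hence $w_k$ belongs to it. But $w_k\notin H$, because $1^k$ is a leaf of $U$. Therefore $w_k=1^k01^p$, that is, $p=km$.

*Finiteness.* Take one more numeral variable $I$ with $I\langle c\rangle\doteq S(c)$, so that $I=\bar1$. Add $\mathrm{Mult}(I,Y,Y)$ for the variable $Y$ of each unknown. This is solvable for every numeral $Y$.

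Suppose that $Y=\omega$. By the first equation, $U$ consists only of $g$ and $a$. By the second, $J$ is empty and $V=U[c/a]$. The third then gives $H=\{0\}\cup1H1$, so

$$H=\{1^i01^i\mid i\ge0\}.$$

The subtree of $U$ at $1^i0$ thus has exactly one leaf, at depth $i$. This contradicts (R1).

Hence the unification problem is solvable iff the arithmetic system is solvable over $\mathbb N$. ∎

## 7 Conclusion and Future Research

Matching of letrec expressions remains decidable when equality is taken to be equality of unfoldings, even with environment variables. It is PSPACE-complete in general and polynomial for each fixed pattern without environment variables. Unification is polynomial for capture-free problems and undecidable with one capturable atom.

We leave open the complexity of matching fixed patterns that contain environment variables, and the extension of UnfoldMatch to context variables.
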